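\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{informal}{Theorem \ref{thm:main} (informal)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Is}{\mathcal{I}_{\star}}
\newcommand{\Ix}{\mathcal{I}_{\star}^{\mathrm{c}}}
\newcommand{\Ih}{\widehat{\mathcal{I}}}
\newcommand{\Ik}{\mathscr{I}_{\le k}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\TIP}{\textsf{TIP}}

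\title{A Short Proof of Sample-Efficient Reinforcement Learning\\ with Exogenous Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Exogenous Markov Decision Process (ExoMDP), the state has $d$ factors with $S$ values each, and all but an unknown set of at most $k$ factors are temporally correlated noise. \citet{source} proved that a near-optimal policy can be learned from a number of episodes polynomial in $S^k$ and logarithmic in $d$. We give a short, self-contained proof of this guarantee using a simpler algorithm. The algorithm tests each candidate factor set for independence from the other factors, intersects the sets that pass, and plans in the empirical tabular model on the intersection. The analysis consists of three standard facts, one lemma about the intersection, and one induction. It needs no additional assumptions, and its sample complexity is slightly smaller than the original.
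\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent usually observes much more than it needs. When the irrelevant part of the observation has dynamics of its own, it is hard to tell apart from the relevant part, and it may be far too large to model. The ExoMDP of \citet{source} isolates this problem in a tabular setting. Their main theorem says that the irrelevant factors cost only a logarithmic factor in sample complexity, as in sparse regression.

The statement is simple, but the proof is long. It analyzes four routines through five intermediate theorems and about twenty lemmas. Much of this work goes into keeping irrelevant factors out of the policies that the algorithm computes. We know of no other proof, which raises the question:
\begin{center}
\emph{Is there a direct way to find factors that are safe to use and sufficient for control?}
\end{center}

\paragraph{Our contributions.}
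We show that it is enough to intersect all factor sets that pass an independence test. The true set passes, so the intersection contains no irrelevant factor. This principle comes from invariant causal prediction \citep{peters}. Our main observation is that, for a suitable test, the intersection is also large enough: by at most $k$ uses of the triangle inequality, the relevant factors that it misses behave like noise. Ordinary tabular planning on the intersection then serves both for exploration and for maximizing reward.

This proves the guarantee of \citet{source} in full, for a learner with the same inputs and the same online access. The learner is different from their algorithm \textsf{ExoRL}, which we do not reanalyze. We use none of their lemmas.

\section{Overview of Results}

We first recall the setting and the theorem to be proved, and then describe the approach.

\paragraph{Markov decision processes.}
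Consider an episodic MDP with state space $\cS$, action set $[A]=\{1,\dots,A\}$, horizon $H$, transition kernel $T$, reward function $R:\cS\times[A]\to[0,1]$, and initial distribution $\rho$. A policy $\pi$ is a sequence of maps $\pi_h:\cS\to[A]$. It generates an episode by $s_1\sim\rho$, $a_h=\pi_h(s_h)$, $r_h=R(s_h,a_h)$, and $s_{h+1}\sim T(\cdot\mid s_h,a_h)$. Its value is $J(\pi)=\EE_\pi[\sum_{h=1}^H r_h]$, and it is \emph{$\eps$-optimal} if $J(\pi)\ge\max_{\pi'}J(\pi')-\eps$. The learner can access the MDP only by running episodes.

\subsection{The ExoMDP Setting}

Let $\cS=[S]^d$ with $S\ge2$. For $\cI\subseteq[d]$, write $s[\cI]$ for the restriction of $s$ to the factors in $\cI$, and $\cS[\cI]$ for the set of these restrictions. In an ExoMDP there is an unknown set $\Is$ of \emph{endogenous} factors such that
\begin{equation}\label{eq:exo}
\begin{gathered}
T(s'\mid s,a)=T_{\rm en}(s'[\Is]\mid s[\Is],a)\,T_{\rm ex}(s'[\Ix]\mid s[\Ix]),\\
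R(s,a)=R_{\rm en}(s[\Is],a),\qquad \rho(s)=\rho_{\rm en}(s[\Is])\,\rho_{\rm ex}(s[\Ix]).
\end{gathered}
\end{equation}
The factors in $\Ix=[d]\setminus\Is$ are \emph{exogenous}. The learner knows an integer $k\ge1$ with $|\Is|\le k$. We write $x=s[\Is]$, and call a policy \emph{endogenous} if it depends on $s$ only through $x$.

\subsection{Challenges}

\citet{source} point out three difficulties. The set $\Is$ may be impossible to identify. The evidence that a factor is endogenous may lie in states that are hard to reach. Finally, a policy that reads an exogenous factor correlates the two components of the state, which spoils the data it collects.

Their solution is to explore with policies that read only a certified subset of $\Is$. For each layer they run a backward dynamic program. Each of its steps alternates between searches for policies and a search for a factor set, with tolerances that depend on the cardinality of the set. A further dynamic program handles the rewards. We keep their idea of a certified subset, and replace the method for finding and using it.

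\subsection{Main Result}

Let $w_h(x)=\max_\pi\PP_\pi(x_h=x)$ be the largest probability with which $x$ can be reached at layer $h$.

\begin{definition}[Reachability]
The ExoMDP is $\eta$-reachable if $w_h(x)\in\{0\}\cup[\eta,1]$ for all $h\in[H]$ and $x\in\cS[\Is]$.
\end{definition}

As in the original work, the learner is given such an $\eta\in(0,1]$. The main theorem of \citet[Section 4]{source} states that, for $\eps,\delta\in(0,1)$, their algorithm finds an $\eps$-optimal policy with probability at least $1-\delta$ using
\begin{equation}\label{eq:old}
O\Big(AS^{3k}H^2(S^k+H^2)k^3\log\Big(\frac{dSAH}{\delta}\Big)\cdot\big(\eps^{-2}+\eta^{-2}\big)\Big)
\end{equation}
episodes. Their policy is also endogenous. We prove the following for an algorithm called \TIP{} (Test, Intersect, Plan).

\begin{informal}
With probability at least $1-\delta$, \TIP{} finds an endogenous $\eps$-optimal policy within the budget \eqref{eq:old}. The factor $(S^k+H^2)(\eps^{-2}+\eta^{-2})$ can be reduced to $H^2\eps^{-2}+\eta^{-1}$.
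\end{informal}

\subsection{Our Approach: Planning on the Intersection}

\TIP{} makes one forward pass over the layers. At each layer it collects data with a policy cover, which we define in the multiplicative form of \citet{misra}.

\begin{definition}[Endogenous policy cover]
A set $\Psi$ of at most $S^k$ endogenous policies is an endogenous policy cover for layer $h$ if $\max_{\psi\in\Psi}\PP_\psi(x_h=x)\ge w_h(x)/4$ for all $x\in\cS[\Is]$.
\end{definition}

The tests on these data produce a set $\Ih\subseteq\Is$. Split the endogenous state as $x=(u,y)$, where $u=s[\Ih]$ and $y=s[\Is\setminus\Ih]$. We show that the true dynamics of $x$ are close to a model in which $u$ follows its empirical transitions and $y$ is an independent, uncontrolled Markov chain. In that model, a best policy for reaching $u$ is also a best policy for reaching $(u,y)$. Planning on $u$ alone therefore gives a cover for the next layer and, after the last layer, a near-optimal policy.

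\subsection{Organization}

Section~\ref{sec:tip} presents \TIP{} and its model-learning guarantee, and Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions. Appendices~\ref{app:support}--\ref{app:main} contain the complete proof.

\subsection{Preliminaries}

\paragraph{Conventions.}
Two conventions let us treat rewards and the initial distribution as part of the transitions. First, the learner replaces each reward $r$ by a fresh $\mathrm{Bernoulli}(r)$ bit. From now on $r_h$ denotes this bit, and $J$ is unchanged. Second, we add fixed states $s_0,s_{H+1}\in\cS$ to every episode. At layer $0$ the policy picks an action that the environment ignores, $r_0=0$, and $s_1\sim\rho$. The endogenous state and the reward then follow kernels $P_t(r,x'\mid x,a)$ for $t=0,\dots,H$.

\paragraph{Models.}
A \emph{model} on a finite state space is a sequence $Q=(Q_0,\dots,Q_h)$ of such kernels, together with a fixed start state. For us the start state is always a restriction of $s_0$. We write $Q^\pi$ for the law of $(x_0,r_0,x_1,\dots,r_h,x_{h+1})$ under a policy $\pi$. A model on pairs $(u,y)$ is a \emph{product model} with \emph{controlled part} $Q'$ if, for some kernels $K_t$,
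\[
Q_t(r,u',y'\mid u,y,a)=Q'_t(r,u'\mid u,a)\,K_t(y'\mid y).
\]
By \eqref{eq:exo}, the ExoMDP is itself a product model with controlled part $P$.

\paragraph{Hellinger distance.}
For distributions $p,q$ on a finite set, let $D(p,q)=\|\sqrt p-\sqrt q\|_2$. For an event $E$ and a function $\varphi$ with values in $[0,H]$,
\begin{equation}\label{eq:hel}
\big|\sqrt{p(E)}-\sqrt{q(E)}\big|\le D(p,q),\qquad
|\EE_p\varphi-\EE_q\varphi|\le\tfrac H2\|p-q\|_1\le H\,D(p,q).
\end{equation}
These follow from the triangle inequality in $\ell_2(E)$ and from Cauchy--Schwarz, respectively.

\paragraph{Factor sets.}
We write $\Ik$ for the collection of subsets of $[d]$ of size at most $k$, so $|\Ik|\le(d+1)^k$.

\section{Learning an Endogenous Model and Policy Cover: \TIP}\label{sec:tip}

We first explain the test when distributions are known exactly, and then give the algorithm. The proofs do not rely on the warm-up.

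\subsection{Warm-Up: Intersection with Exact Distributions}

Roll in to layer $h$ with an endogenous policy, take action $a$, and observe $(s,r,s')$. Call $\cI\in\Ik$ \emph{valid} if, for every $\cJ\in\Ik$, the transition of the factors $\cJ\setminus\cI$ has a law that does not depend on $a$, and is independent of $(s[\cJ\cap\cI],r,s'[\cJ\cap\cI])$. The set $\Is$ is valid, so the intersection of all valid sets lies in $\Is$.

Quantifying over all $\cJ$ lets us remove the other endogenous factors one block at a time. Suppose that $\Is=\{1,2,3\}$, and that $\{1,2,7\}$ and $\{1,3,8\}$ are also valid. The first of these, with $\cJ=\{1,2,3\}$, splits off factor $3$. The second, with $\cJ=\{1,2\}$, then splits off factor $2$. So factors $2$ and $3$ together behave as noise relative to factor $1$. In general, at most $k$ such steps lead from $\Is$ to the intersection, and each step involves at most $k$ factors.

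\subsection{\TIP: Overview and Main Result}

Algorithm~\ref{alg:tip} applies this test to square roots of empirical frequencies. For each layer $h$ and action $a$ it collects a dataset $\cZ_{h,a}$ of $n$ triples $(s_h,r_h,s_{h+1})$. For $\cJ\in\Ik$, define two functions of $(s,r,s')$ with values in $[0,1]$:
\begin{align*}
f^{\cJ}_{h,a}(s,r,s')&=\big(\text{fraction of $\cZ_{h,a}$ with }s_h[\cJ]=s[\cJ],\ r_h=r,\ s_{h+1}[\cJ]=s'[\cJ]\big)^{1/2},\\
g^{\cJ}_{h}(s,r,s')&=\big(\text{fraction of $\cZ_{h,1}$ with }s_h[\cJ]=s[\cJ],\ s_{h+1}[\cJ]=s'[\cJ]\big)^{1/2}.
\end{align*}
The function $g$ ignores the reward and always uses action $1$. We omit arguments on which a function does not depend. A set $\cI\in\Ik$ \emph{passes at layer $h$} if
\begin{equation}\label{eq:test}
\big\|f^{\cJ}_{h,a}-f^{\cJ\cap\cI}_{h,a}\,g^{\cJ\setminus\cI}_h\big\|_\infty\le3\tau
\qquad\text{for all }\cJ\in\Ik\text{ and }a\in[A].
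\end{equation}
Given a target accuracy $\gamma$, we set
\begin{equation}\label{eq:params}
\tau=\frac{\gamma}{64k\sqrt{(H+1)S^{3k}}},\qquad
n=\Big\lceil\frac1{\tau^{2}}\log\frac{6(H+1)A(d+1)^kS^{2k}}{\delta}\Big\rceil.
\end{equation}

\begin{algorithm}[ht]
\caption{\TIP: Test, Intersect, Plan}\label{alg:tip}
\begin{algorithmic}[1]
\State \textbf{require:} accuracy $\gamma$ and failure probability $\delta$. Set $\tau$ and $n$ by \eqref{eq:params}.
\State \textbf{initialize:} $\sV\gets\Ik$, and let $\Psi^{(0)}$ consist of one constant policy.
\For{$h=0,\dots,H$}
\For{$a\in[A]$}
\State Run $n$ episodes, each following a fresh uniform draw from $\Psi^{(h)}$ up to layer $h$, with $a_h=a$.
\State Store the triples $(s_h,r_h,s_{h+1})$ in $\cZ_{h,a}$.
\EndFor
\State \textbf{Test:} remove from $\sV$ every set that does not pass at layer $h$.
\State \textbf{Intersect:} $\Ih\gets\bigcap_{\cI\in\sV}\cI$, or $\Ih\gets\varnothing$ if $\sV$ is empty.
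\State \textbf{Plan:} form the model on $\cS[\Ih]$ with $\Ph_t(r,u'\mid u,a)\propto f^{\Ih}_{t,a}(u,r,u')^2$ for all $t\le h$.
\If{$h<H$}
\State $\Psi^{(h+1)}\gets\{\psi_u:u\in\cS[\Ih]\}$, where $\psi_u$ maximizes $\Ph^{\psi}(u_{h+1}=u)$ over policies $\psi$ for $\Ph$.
\EndIf
\EndFor
\State \textbf{return} a policy $\widehat\pi$ that maximizes the expectation of $\sum_{t=1}^Hr_t$ in $\Ph$.
\end{algorithmic}
\end{algorithm}

The model $\Ph$ is the usual count-based estimate, with an arbitrary distribution wherever $(u,a)$ has no samples. Each round refits the earlier layers from the stored data. A policy for $\Ph$ is run in the ExoMDP by reading $u=s[\Ih]$.

\begin{theorem}[Model learning with \TIP]\label{thm:model}
Run \TIP{} on an $\eta$-reachable ExoMDP with $0<\gamma\le\sqrt\eta/4$. With probability at least $1-\delta$, the following hold in every round $h=0,\dots,H$.
\begin{enumerate}
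\item $\Psi^{(h)}$ is an endogenous policy cover for layer $h$.
\item $\Ih\subseteq\Is$, and there is a product model $\Pt$ on $\cS[\Is]$ with controlled part $\Ph$ such that $D(P^\pi,\Pt^\pi)\le\gamma$ for every endogenous policy $\pi$. Here $P=(P_0,\dots,P_h)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:model}. The model $\Pt$ is used only in the analysis.

\section{Main Result: Sample-Efficient RL in ExoMDPs}\label{sec:main}

The model from the last round already includes the rewards, so no second phase is needed. The following theorem is deduced from Theorem~\ref{thm:model} in Appendix~\ref{app:main}.

\begin{theorem}[Sample complexity of \TIP]\label{thm:main}
Let $\eps,\delta\in(0,1)$, and run \TIP{} on an $\eta$-reachable ExoMDP with $\gamma=\min\{\eps/(2H),\sqrt\eta/4\}$. With probability at least $1-\delta$, the output $\widehat\pi$ is endogenous and $\eps$-optimal. The total number of episodes, over all layers, is
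\[
O\Big(AS^{3k}H^2k^3\log\Big(\frac{dSAH}{\delta}\Big)\cdot\big(H^2\eps^{-2}+\eta^{-1}\big)\Big).
\]
In particular, it satisfies the bound \eqref{eq:old}.
\end{theorem}

\begin{remark}[Computational complexity of \TIP]
The algorithm can be run in time $d^k\cdot\mathrm{poly}(S^k,A,H,n)$, which has the same $d^k$ dependence as \textsf{ExoRL}. The one point to check is that we need not enumerate all pairs $(\cI,\cJ)$. The inequality in \eqref{eq:test} depends on $\cI$ only through $B=\cJ\cap\cI$. List the pairs $(B,\cJ)$ that violate it for some action. Then $\cI$ passes exactly when the sum of
\[
\mathbf 1\{\cJ\cap\cI=B\}=\sum_{B\subseteq C\subseteq\cJ}(-1)^{|C\setminus B|}\,\mathbf 1\{C\subseteq\cI\}
\]
over the listed pairs is zero. After tabulating the total coefficient of each $C$, this sum takes at most $2^k$ lookups for each $\cI$.
\end{remark}

\section{Related Work}\label{sec:related}

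This section records where the ingredients of the proof come from.

\paragraph{Reinforcement learning with exogenous information.}
The closest work is \citet{source}, to whom we owe the setting, the theorem, and the strategy of exploring with a certified subset of $\Is$. Results for the more general Exogenous Block MDP do not imply their theorem, because they require nearly deterministic endogenous dynamics \citep{ppe,levine} or a local simulator \citep{resets}. The bounds of \citet{wan} and \citet{maran} concern different exogenous models and scale with the size of the exogenous state space. Lemma~\ref{lem:product}, which says that an optimal policy can ignore an independent uncontrolled component, is a known fact; versions appear in \citet{ppe,source}.

\paragraph{Variable selection by testing.}
\citet{peters} intersect all accepted sets of predictors to obtain a subset of the causal ones. In their setting the intersection can be empty, and it need not suffice for prediction. \citet{zhang} use that method to learn state abstractions from several environments, and \citet{source} suggest studying the connection with this literature. \citet{dietterich} and \citet{trimponias} search for exogenous variables through conditional independence constraints. The latter paper shows that exact exogenous sets, in its sense, are closed under union. The peeling step in Lemma~\ref{lem:intersect} is a finite-sample analogue that only examines $k$ factors at a time.

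\paragraph{Policy covers and model estimation.}
Building policy covers layer by layer is a standard technique \citep{du,misra,flambe}, as is controlling model error in Hellinger distance \citep{dec}. The chain rule in Lemma~\ref{lem:chain} goes back to \citet{jayram}, and \citet[Lemma D.2]{oeoe} prove it with constant $7$. We include a direct proof with constant $8$ for completeness. The normalization step in Lemma~\ref{lem:intersect} is a pointwise form of a standard comparison between joint and conditional Hellinger distances \citep[Lemma A.5]{notes}.

\section{Conclusion}\label{sec:conclusion}

Sample-efficient learning in the ExoMDP follows from an independence test, an intersection, and tabular planning. The argument does not settle the following questions of \citet{source}.
\begin{itemize}
\item \emph{Reachability and rates.} We use $\eta$ once, to turn an accurate model into a multiplicative cover. Can it be removed, and what is the optimal dependence on $S^k$ and $H$?
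\item \emph{Computation.} Can the enumeration of $\Ik$ be avoided?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Agarwal et al.(2020)]{flambe}
A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun.
FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.

\bibitem[Dietterich et al.(2018)]{dietterich}
T. Dietterich, G. Trimponias, and Z. Chen.
Discovering and removing exogenous state variables and rewards for reinforcement learning. \emph{ICML}, 2018.

\bibitem[Du et al.(2019)]{du}
S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dud\'ik, and J. Langford.
Provably efficient RL with rich observations via latent state decoding. \emph{ICML}, 2019.

\bibitem[Efroni et al.(2021)]{ppe}
Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, and J. Langford.
Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847, 2021.

\bibitem[Efroni et al.(2022)]{source}
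Y. Efroni, D. J. Foster, D. Misra, A. Krishnamurthy, and J. Langford.
Sample-efficient reinforcement learning in the presence of exogenous information. \emph{COLT}, PMLR 178:5062--5127, 2022. arXiv:2206.04282.

\bibitem[Foster and Rakhlin(2023)]{notes}
D. J. Foster and A. Rakhlin.
Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

\bibitem[Foster et al.(2021)]{dec}
D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin.
The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Foster et al.(2024)]{oeoe}
D. J. Foster, Y. Han, J. Qian, and A. Rakhlin.
Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

\bibitem[Hoeffding(1963)]{hoeffding}
W. Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

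\bibitem[Jayram(2009)]{jayram}
T. S. Jayram.
Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}, 2009.

\bibitem[Levine et al.(2024)]{levine}
A. Levine, P. Stone, and A. Zhang.
Learning a fast mixing exogenous block MDP using a single trajectory. arXiv:2410.03016, 2024.

\bibitem[Maran et al.(2026)]{maran}
D. Maran, D. Salaorni, and M. Restelli.
Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.

\bibitem[Mhammedi et al.(2024)]{resets}
Z. Mhammedi, D. J. Foster, and A. Rakhlin.
The power of resets in online reinforcement learning. \emph{NeurIPS}, 2024.

\bibitem[Misra et al.(2020)]{misra}
D. Misra, M. Henaff, A. Krishnamurthy, and J. Langford.
Kinematic state abstraction and provably efficient rich-observation reinforcement learning. \emph{ICML}, 2020.

\bibitem[Peters et al.(2016)]{peters}
J. Peters, P. B\"uhlmann, and N. Meinshausen.
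Causal inference by using invariant prediction: Identification and confidence intervals. \emph{Journal of the Royal Statistical Society, Series B}, 78:947--1012, 2016.

\bibitem[Trimponias and Dietterich(2023)]{trimponias}
G. Trimponias and T. G. Dietterich.
Reinforcement learning with exogenous states and rewards. arXiv:2303.12957, 2023.

\bibitem[Wan et al.(2024)]{wan}
J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright.
Exploiting exogenous structure for sample-efficient reinforcement learning. Preprint, 2024.

\bibitem[Zhang et al.(2020)]{zhang}
A. Zhang, C. Lyle, S. Sodhani, A. Filos, M. Kwiatkowska, J. Pineau, Y. Gal, and D. Precup.
Invariant causal prediction for block MDPs. \emph{ICML}, 2020.

\end{thebibliography}

\appendix

\section{Supporting Lemmas}\label{app:support}

Given the earlier rounds, the triples in $\cZ_{h,a}$ are i.i.d. Define $F^{\cJ}_{h,a}$ and $G^{\cJ}_h$ in the same way as $f^{\cJ}_{h,a}$ and $g^{\cJ}_h$, with each fraction replaced by the corresponding probability under this conditional law.

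\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, for all $h$, $a$, and $\cJ\in\Ik$,
\[
\|f^{\cJ}_{h,a}-F^{\cJ}_{h,a}\|_\infty\le\tau\qquad\text{and}\qquad\|g^{\cJ}_h-G^{\cJ}_h\|_\infty\le\tau.
\]
\end{lemma}

\begin{proof}
Let $\widehat p$ be the mean of $n$ independent $\mathrm{Bernoulli}(p)$ variables. The Chernoff bound \citep[Theorem 1]{hoeffding} states that $\PP(\widehat p\ge q)$ for $q\ge p$, and $\PP(\widehat p\le q)$ for $q\le p$, are at most $e^{-n\,\mathrm{kl}(q\|p)}$, where $\mathrm{kl}$ is the binary relative entropy. Relative entropy dominates $D^2$, so $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$. Hence
\[
\PP\big(|\sqrt{\widehat p}-\sqrt p|>\tau\big)\le2e^{-n\tau^2}.
\]
The functions $f$ and $g$ involve at most $3(H+1)A(d+1)^kS^{2k}$ fractions in total. Apply this inequality to each, conditionally on the earlier rounds, and take a union bound using \eqref{eq:params}.
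\end{proof}

\begin{lemma}[Hellinger chain rule]\label{lem:chain}
For models $P=(P_0,\dots,P_h)$ and $Q=(Q_0,\dots,Q_h)$ with the same state space and start state, and any policy $\pi$,
\[
D^2(P^\pi,Q^\pi)\le8\sum_{t=0}^h\sum_xP^\pi(x_t=x)\,D^2\big(P_t(\cdot\mid x,\pi_t(x)),\,Q_t(\cdot\mid x,\pi_t(x))\big).
\]
\end{lemma}

\begin{proof}
For nonnegative vectors let $\Delta(p,q)=\sum_i(p_i-q_i)^2/(p_i+q_i)$, with $0/0=0$. Since $p_i+q_i\le(\sqrt{p_i}+\sqrt{q_i})^2\le2(p_i+q_i)$, we have $D^2\le\Delta\le2D^2$. For distributions $p,q$ and scalars $\alpha,\beta>0$, put $c=\alpha\beta/(\alpha+\beta)\le\min\{\alpha,\beta\}$. Then
\[
\alpha p-\beta q=\frac{\alpha-\beta}{\alpha+\beta}\,(\alpha p+\beta q)+2c\,(p-q).
\]
Square each coordinate, divide by $\alpha p_i+\beta q_i$, and sum. The cross term vanishes because $\sum_i(p_i-q_i)=0$, so
\[
\Delta(\alpha p,\beta q)=\Delta(\alpha,\beta)+4c^2\sum_i\frac{(p_i-q_i)^2}{\alpha p_i+\beta q_i}\le\Delta(\alpha,\beta)+8\alpha D^2(p,q).
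\]
The resulting inequality also holds when $\alpha\beta=0$, since then $\Delta(\alpha p,\beta q)=\Delta(\alpha,\beta)$. Take $\alpha,\beta$ to be the probabilities under $P^\pi,Q^\pi$ of a trajectory prefix ending at $x_t$, and $p,q$ to be the two laws of the next step. Sum over prefixes and telescope over $t$.
\end{proof}

\section{Structural Results for ExoMDPs}\label{app:structure}

\begin{lemma}[Planning in product models]\label{lem:product}
Let $Q$ be a product model with controlled part $Q'$, and let $\psi$ be a policy for $Q'$. If $\psi$ maximizes the expected total reward in $Q'$, it also does so in $Q$. If $\psi$ maximizes the probability of $u_t=u$ in $Q'$, it maximizes the probability of $(u_t,y_t)=(u,y)$ in $Q$ for every $y$.
\end{lemma}

\begin{proof}
Draw the whole sequence $(y_0,y_1,\dots)$ first; its law does not depend on the policy. Given this sequence, the first component evolves according to $Q'$, and a policy $\pi$ for $Q$ acts as the policy $(\pi_j(\cdot,y_j))_j$ for $Q'$. It therefore does no better than $\psi$. Average over the sequence, restricting to $y_t=y$ for the second claim.
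\end{proof}

Applied to the ExoMDP itself, the lemma shows that $\max_\pi J(\pi)$ and each $w_h(x)$ are attained by endogenous policies.

The next lemma is the core of the proof. Let $\mu_t$ denote the law of $x_t$ under a uniform draw from $\Psi^{(t)}$.

\begin{lemma}[Intersection lemma]\label{lem:intersect}
Suppose that the event of Lemma~\ref{lem:conc} holds and that $\Psi^{(0)},\dots,\Psi^{(h)}$ contain only endogenous policies. Then in round $h$ we have $\Ih\subseteq\Is$, and there is a product model $\Pt$ on $\cS[\Is]$ with controlled part $\Ph$ such that
\[
\mu_t(x)\,D^2\big(P_t(\cdot\mid x,a),\Pt_t(\cdot\mid x,a)\big)\le128\,S^kk^2\tau^2\qquad\text{for all }t\le h,\ x,\ a.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $\Is$ passes.} Let $t\le h$. The roll-in policies are endogenous, so by \eqref{eq:exo} the exogenous trajectory is independent of the endogenous states and rewards, and its law does not depend on the actions. Thus $F^{\cJ}_{t,a}=F^{\cJ\cap\Is}_{t,a}\,G_t^{\cJ\setminus\Is}$ for all $\cJ$ and $a$. These three functions and their estimates take values in $[0,1]$, and each estimate has error at most $\tau$. Hence $\Is$ satisfies \eqref{eq:test} at layer $t$. It follows that $\Is\in\sV$ and $\Ih\subseteq\Is$. Write $x=(u,y)$ with $u=s[\Ih]$ and $y=s[\Is\setminus\Ih]$.

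\emph{Step 2: Peeling.} Start from $\cJ_0=\Is$. While $\cJ_j\ne\Ih$, some $\cI\in\sV$ omits an element of $\cJ_j$; set $\cJ_{j+1}=\cJ_j\cap\cI$, which still contains $\Ih$. After $m\le k$ steps we reach $\cJ_m=\Ih$. Every set in $\sV$ has passed at all layers $t\le h$, so \eqref{eq:test} gives
\[
\big\|f^{\cJ_j}_{t,a}-f^{\cJ_{j+1}}_{t,a}\,g_t^{\cJ_j\setminus\cJ_{j+1}}\big\|_\infty\le3\tau\qquad(0\le j<m).
\]
Multiply the $j$th difference by $\prod_{i<j}g_t^{\cJ_i\setminus\cJ_{i+1}}$, which lies in $[0,1]$, and sum over $j$. The sum telescopes. Adding the error $\tau$ between $f^{\Is}_{t,a}$ and $F^{\Is}_{t,a}$, we obtain
\begin{equation}\label{eq:peel}
\big\|F^{\Is}_{t,a}-f^{\Ih}_{t,a}\,g_t\big\|_\infty\le(3m+1)\tau\le4k\tau,
\qquad\text{where}\quad g_t=\prod_{j<m}g_t^{\cJ_j\setminus\cJ_{j+1}}.
\end{equation}
The function $g_t$ depends only on $(y,y')$, and it is the same for all actions.

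\emph{Step 3: Normalization.} Let $K_t(y'\mid y)\propto g_t(y,y')^2$, with an arbitrary distribution if $g_t(y,\cdot)=0$. Define
\[
\Pt_t(r,u',y'\mid u,y,a)=\Ph_t(r,u'\mid u,a)\,K_t(y'\mid y).
\]
Fix $t,x,a$. The vectors $v=\sqrt{P_t(\cdot\mid x,a)}$ and $\widetilde v=\sqrt{\Pt_t(\cdot\mid x,a)}$ have unit length and at most $2S^k$ coordinates $(r,x')$. By definition, $F^{\Is}_{t,a}(x,\cdot)=\alpha v$ with $\alpha=\sqrt{\mu_t(x)}$, and $(f^{\Ih}_{t,a}\,g_t)(x,\cdot)=\beta\widetilde v$ for some $\beta\ge0$. (If either kernel was chosen arbitrarily, then $\beta=0$.) Since $|\alpha-\beta|\le\|\alpha v-\beta\widetilde v\|_2$, inequality \eqref{eq:peel} gives
\[
\alpha\|v-\widetilde v\|_2\le\|\alpha v-\beta\widetilde v\|_2+|\alpha-\beta|\le2\|\alpha v-\beta\widetilde v\|_2\le2\sqrt{2S^k}\cdot4k\tau.
\]
Squaring proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:model}}\label{app:model}

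Work on the event of Lemma~\ref{lem:conc}, and argue by induction on $h$. The set $\Psi^{(0)}$ is a cover because $s_0$ is fixed. Suppose that $\Psi^{(0)},\dots,\Psi^{(h)}$ are endogenous policy covers. We prove the second claim for round $h$, and then the first claim for round $h+1$.

\paragraph{The model is accurate.}
Lemma~\ref{lem:intersect} gives $\Ih\subseteq\Is$ and a product model $\Pt$. For an endogenous policy $\pi$ and $t\le h$, the cover property gives $P^\pi(x_t=x)\le w_t(x)\le4S^k\mu_t(x)$. There are at most $(H+1)S^k$ pairs $(t,x)$. By Lemmas~\ref{lem:chain} and~\ref{lem:intersect} and the choice of $\tau$ in \eqref{eq:params},
\[
D^2(P^\pi,\Pt^\pi)\le8\cdot(H+1)S^k\cdot4S^k\cdot128\,S^kk^2\tau^2=\gamma^2.
\]

\paragraph{The next set is a cover.}
Let $h<H$. The set $\Psi^{(h+1)}$ has at most $S^k$ policies, and they are endogenous because $\Ih\subseteq\Is$. Fix $x=(u,y)$ with $w_{h+1}(x)>0$. Let $E$ be the event $x_{h+1}=x$, and let $\pi$ be an endogenous policy with $P^\pi(E)=w_{h+1}(x)$. By Lemma~\ref{lem:product}, $\psi_u$ maximizes the probability of $E$ in $\Pt$. Using \eqref{eq:hel} twice,
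\[
\sqrt{P^{\psi_u}(E)}\ \ge\ \sqrt{\Pt^{\psi_u}(E)}-\gamma\ \ge\ \sqrt{\Pt^{\pi}(E)}-\gamma\ \ge\ \sqrt{w_{h+1}(x)}-2\gamma.
\]
By reachability, $2\gamma\le\frac12\sqrt\eta\le\frac12\sqrt{w_{h+1}(x)}$. Hence $P^{\psi_u}(E)\ge w_{h+1}(x)/4$, which completes the induction.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Apply Theorem~\ref{thm:model} in round $H$. Since $\Ih\subseteq\Is$, the output $\widehat\pi$ is endogenous. Let $\widetilde J$ denote the expectation of $\sum_{t=1}^Hr_t$ in $\Pt$, and let $\pi^\star$ be an endogenous optimal policy for the ExoMDP. By Lemma~\ref{lem:product}, $\widehat\pi$ maximizes $\widetilde J$. The total reward lies in $[0,H]$, so \eqref{eq:hel} gives
\[
J(\widehat\pi)\ \ge\ \widetilde J(\widehat\pi)-H\gamma\ \ge\ \widetilde J(\pi^\star)-H\gamma\ \ge\ J(\pi^\star)-2H\gamma\ \ge\ J(\pi^\star)-\eps.
\]
By \eqref{eq:params}, the number of episodes is
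\[
(H+1)An=O\big(AS^{3k}H^2k^3\log(dSAH/\delta)\cdot\gamma^{-2}\big),
\qquad\text{and}\qquad\gamma^{-2}\le4H^2\eps^{-2}+16\eta^{-1}.
\]
Finally, $\eta\le1$ implies $H^2\eps^{-2}+\eta^{-1}\le(S^k+H^2)(\eps^{-2}+\eta^{-2})$, which yields \eqref{eq:old}.\qed

\end{document}
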